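# BOUNDARY REGULARITY AND PENALTY RATES FOR STATIC CONTACT IN FINITE STRAIN ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a homogeneous polyconvex body in frictionless contact with a rigid half-space, under dead loads in $L^{p'}$. The stored energy has growth exponent $p\ge 2$, controls the cofactor in $L^{p'}$, blows up under compression and satisfies Ball's stress bounds. We show that a minimizer whose whole boundary stays outside the obstacle stores only $O(h)$ energy within distance $h$ of a compact part of the unclamped Lipschitz boundary. There, its trace belongs to $W^{1,p}$ and, for $p>2$, the minimizer is Hölder continuous with exponent $1-2/p$. Under a geometric condition on the clamped part, we improve the known energy rate of the normal compliance penalty for $p>3$. If the obstacle acts on the whole unclamped boundary, we also obtain rates for $p\le3$. They are algebraic for $p>2$, a cofactor exponent above $p'$ and a power-type compression barrier, and roughly doubly logarithmic for the compressible Mooney–Rivlin material, where $p=2$.

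## 1. Introduction

A hyperelastic body pressed against an obstacle is described by a minimizer of its total energy. For polyconvex stored energies such minimizers exist [1, 6], but their regularity is a long-standing problem [2]. If the stored energy grows like $|F|^p$ with $p\le 3$, a deformation of finite energy need not even be continuous.

This affects the numerical treatment of contact. Schiela and Stoecklein [17], see also [19], replace the contact constraint by a penalty with parameter $\gamma$ and exponent $k$. Their modified regularization of the optimal control problem contains a weight that must decay more slowly than the error in the minimal energy. Using a technique from [11], they bound this error by
$$C\gamma^{-1/(k-1+\mu)},\qquad \mu=\frac{2p}{p-3}.\tag{1.1}$$
The bound rests on Hölder continuity on the contact boundary. This is taken from the Sobolev embedding, so that $p>3$ is required. Their control problem and their computations, however, have $p=2$.

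In this work, we ask whether minimality itself produces regularity on the contact boundary, and whether penalty rates survive below $p=3$. Both answers are positive. The reason is that a body can discard a boundary layer of thickness $h$ and stretch the rest of its material over the reference domain. This costs $O(h)$ and saves the energy of the layer. Since deformations preserve orientation, the newly exposed surface is again outside the obstacle.

The estimate we obtain is a nonlinear counterpart of the Rellich estimates for the Laplace and Lamé systems on Lipschitz domains [7, 12]. Inward translations were used by Savaré [16] for convex functionals, and the stress bounds of [2] were combined with changes of the domain in fracture mechanics [13]. For Lipschitz extremals, the corresponding boundary terms are studied in [9]. For $p>2$, deformations with $\operatorname{Cof}\nabla y\in L^{p'}$ and positive determinant are known to be continuous off a small set, and bounded if their trace is in $W^{1,p}$ [15, 20]. This property of the trace is an assumption in the invertibility theory of [10, 14], whereas we derive it for minimizers. A conditional Hölder regularity result in the plane is given in [3], and penalty rates in linear elasticity in [4]. We are not aware of an earlier result of our kind for nonconvex energies that blow up under compression.

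Section 2 fixes the setting. The material is homogeneous and satisfies Assumption 2.1 throughout. Most results also need condition (N), which says that the body does not enter the obstacle through a part of its boundary where no constraint is imposed. It is void if the constraint acts on the whole unclamped boundary.

In Section 3, we prove the layer estimate, the $W^{1,p}$ regularity of the trace and, for $p>2$, Hölder continuity at the unclamped boundary, all under (N). An example shows that continuity can fail for $p=2$. Under a geometric assumption, which covers the plate computed in [17], the layer and trace estimates extend up to the clamped part.

Section 4 treats the penalty under this geometric assumption. For $p>3$, we replace $\mu$ in (1.1) by $2(p-1)/(p-3)$, without using (N). Under (N), we obtain a rate for every $p>2$ if the cofactor exponent exceeds $p'$. It is algebraic for a power-type barrier and logarithmic for a logarithmic one. We also obtain a slow but explicit rate for the Mooney–Rivlin material of [17]. Section 5 draws the consequences for optimal control.

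## 2. Contact problems in hyperelasticity

### 2.1. Nonlinear elasticity

Let $\Omega\subset\{x_3>0\}\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$. The body is clamped on a compact set $\Gamma_D\subset\Gamma\cap\{x_3>0\}$ of positive area. We write $\Sigma=\Gamma\setminus\Gamma_D$. The contact boundary $\Gamma_C$ is a relatively open subset of $\Sigma$, and $\Gamma_C=\Sigma$ is allowed. By $|\cdot|$ we denote the Frobenius norm, volume or area. The exponent conjugate to $p$ is $p'$, and $\mathbb M^3_+$ is the set of $3\times 3$ matrices with positive determinant.

**Assumption 2.1.** Let $p\ge2$, $s\ge p'$ and $r>1$. The stored energy function $W\in C^1(\mathbb M^3_+)$ has the following properties, with constants $b,K>0$.

1. $W$ is polyconvex, and $W(F)\to\infty$ as $\det F\to0^+$.
2. $W(F)\ge 1+b\,(|F|^p+|\operatorname{Cof}F|^s+(\det F)^r)$.
3. $|W'(F)F^T|+|F^TW'(F)|\le K\,W(F)$.

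The constant $1$ is a normalization. Item 3 combines the conditions (C1) and (C2) of [2]. For frame-indifferent isotropic materials, its two terms are equal and it reduces to ([17], Assumption 3.2). For suitable $a_0$ and positive $a_1,\dots,a_4,q$, examples are
$$W(F)=a_0+a_1|F|^p+a_2|\operatorname{Cof}F|^s+a_3(\det F)^r+a_4(\det F)^{-q}$$
and the compressible Mooney–Rivlin model
$$W(F)=a_0+a_1|F|^2+a_2|\operatorname{Cof}F|^2+a_3(\det F)^2-a_4\log\det F.\tag{2.1}$$

For a load $u\in L^{p'}(\Sigma;\mathbb R^3)$, we set
$$\mathcal W(y)=\int_\Omega W(\nabla y)\,dx,\qquad I(y,u)=\mathcal W(y)-\int_\Sigma u\cdot y\,ds,\qquad M=1+\|u\|_{L^{p'}(\Sigma)}^{p'}.$$
Loads given on a part $\Gamma_N$ of $\Sigma$ are extended by zero. The admissible sets are
$$\mathcal A=\{y\in W^{1,p}(\Omega;\mathbb R^3):\ \det\nabla y>0\text{ a.e.},\ \mathcal W(y)<\infty,\ y=id\text{ on }\Gamma_D\}$$
and $\mathcal A_c=\{y\in\mathcal A: y_3\ge0\text{ a.e. on }\Gamma_C\}$. We will often require
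$$y_3\ge0\quad\text{a.e. on }\Sigma\setminus\Gamma_C.\tag{N}$$

### 2.2. Contact constraints and their regularization

For $k\ge2$ and $\gamma>0$, we define
$$P(y)=\frac1k\int_{\Gamma_C}(-y_3)_+^k\,ds,\qquad I_\gamma(y,u)=I(y,u)+\gamma P(y),$$
$$m(u)=\min_{\mathcal A_c}I(\cdot,u),\qquad m_\gamma(u)=\min_{\mathcal A}I_\gamma(\cdot,u),\qquad G_\gamma(u)=m(u)-m_\gamma(u)\ge0.$$
Both minima are attained by Ball's existence theorem ([5], Thm. 7.7-1; see also [6]), since the constraint is weakly closed and $P$ is weakly lower semicontinuous. Polyconvexity is used only here.

The letters $C$ and $c$ denote positive constants that depend only on the geometry and on $W$, unless stated otherwise. Comparison with $id\in\mathcal A_c$ and the trace and Poincaré inequalities show that a minimizer $y$ of either problem satisfies
$$\|y\|_{W^{1,p}}^p+\mathcal W(y)+\gamma P(y)\le CM,\qquad\text{and that}\qquad G_\gamma(u)\le CM.\tag{2.2}$$

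### 2.3. Two auxiliary results

The first tool is due to Ball ([2], Lem. 2.5).

**Lemma 2.2.** *If $\varepsilon$ is small and $|A-Id|,|B-Id|\le\varepsilon$, then $W(AFB)\le(1+C\varepsilon)W(F)$ for all $F\in\mathbb M^3_+$.*

*Proof.* Let $A_t=Id+t(A-Id)$ and $f(t)=W(A_tF)$. Then
$$f'(t)=W'(A_tF)(A_tF)^T:(A-Id)A_t^{-1},$$
so that $|f'|\le C\varepsilon f$, and Gronwall's inequality applies. The right factor is treated in the same way with $F^TW'(F)$. $\square$

As in [17], small penetrations will be removed by lifting. We fix $\vartheta\in C^\infty(\mathbb R;[0,1])$ with $\vartheta=1$ on $(-\infty,0]$ and $\vartheta=0$ on $[\min_{\Gamma_D}x_3,\infty)$, and set
$$\psi_\varepsilon(\xi)=\xi+\varepsilon\vartheta(\xi_3)e_3 .$$
This map fixes $\Gamma_D$, sends $\{\xi_3\ge-\varepsilon\}$ into $\{\xi_3\ge0\}$, and satisfies $\|\psi_\varepsilon-id\|_{W^{1,\infty}}\le C\varepsilon$.

The second tool is a known maximum principle, cf. [20].

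**Lemma 2.3.** *Let $y\in\mathcal A$ and $\omega=\nabla y_1\times\nabla y_2$. Then*
$$\int_\Omega\nabla v\cdot\omega\,dx=0\qquad\text{for all }v\in W_0^{1,p}(\Omega).\tag{2.3}$$
*Let $D\subset\Omega$ be a bi-Lipschitz image of a Lipschitz domain, $|e|=1$ and $a\in\mathbb R$. If $e\cdot y\le a$ a.e. on $\partial D$, then $e\cdot y\le a$ a.e. in $D$.*

*Proof.* The field $\omega$ is a row of $\operatorname{Cof}\nabla y$. It is divergence free because $y\in W^{1,2}$, and it belongs to $L^{p'}$. Thus, (2.3) follows by density. After rotating the image, we may take $e=e_3$. For $v=(y_3-a)_+\mathbf 1_D$, the integrand in (2.3) is $\det\nabla y>0$ on $D\cap\{y_3>a\}$ and vanishes elsewhere. Hence, this set is null. $\square$

In particular, every $y\in\mathcal A_c$ with (N) satisfies $y_3\ge0$ a.e. in $\Omega$.

## 3. Boundary regularity of energy minimizers

### 3.1. Local estimates

We begin with a result that needs no further assumption on the geometry. The tangential gradient is denoted by $\nabla_\tau$.

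**Theorem 3.1.** *Let $y$ minimize $I(\cdot,u)$ in $\mathcal A_c$ and satisfy* (N). *Let $\Sigma'\subset\Sigma$ be compact. Then, with constants $C,h_0$ that also depend on $\Sigma'$, the following holds.*

1. *For all $h>0$,*
$$\int_{\{x\in\Omega:\ \operatorname{dist}(x,\Sigma')<h\}}W(\nabla y)\,dx\le CMh .$$
2. *The trace of $y$ is of class $W^{1,p}$ near $\Sigma'$, and $\int_{\Sigma'}|\nabla_\tau y|^p\,ds\le CM$.*
3. *If $p>2$, the trace is continuous on $\Sigma$. For every $\bar x\in\Sigma'$ and a.e. $x\in\Omega$ with $|x-\bar x|<h_0$,*
$$|y(x)-y(\bar x)|\le CM^{1/p}|x-\bar x|^{1-2/p}.$$

*Proof.* Fix $x_0\in\Sigma$. There are a rotation $O$, a Lipschitz function $g$ with $g(0)=0$, and $d>0$ with the following property. On $Z=\{(z,t)\in\mathbb R^2\times\mathbb R:|z|<4d,\ |t|<4d\}$, the bi-Lipschitz map
$$\Lambda(z,t)=x_0+O(z,g(z)+t)$$
takes values in $\Omega$ for $t>0$, in $\Sigma$ for $t=0$, and outside $\overline\Omega$ for $t<0$. Since finitely many sets $\Lambda(\{|z|<d\}\times\{0\})$ cover $\Sigma'$, it suffices to work in one chart.

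Choose $\zeta\in C_c^\infty(\Lambda(Z);[0,1])$ with $\zeta=1$ on $\Lambda(\{|z|\le3d,\ |t|\le3d\})$, and set $\Phi(x)=x+h\zeta(x)Oe_3$. For small $h>0$, this is a diffeomorphism of $\mathbb R^3$. It fixes $\Gamma_D$ and is increasing along each line $z=\text{const}$. Therefore,
$$\Phi(\Omega)=\Omega\setminus L,\qquad L=\{\Lambda(z,t):|z|<4d,\ 0<t\le h\zeta(\Lambda(z,0))\}.$$

Let $\hat y=y\circ\Phi$. As $y_3\ge0$ a.e. in $\Omega$, the same holds for $\hat y_3$ and its trace. Lemma 2.2, a change of variables and (2.2) give
$$\mathcal W(\hat y)\le(1+Ch)\int_{\Omega\setminus L}W(\nabla y)\,dx\le\mathcal W(y)-\int_LW(\nabla y)\,dx+CMh .\tag{3.1}$$
In particular, $\hat y\in\mathcal A_c$. For a.e. $x\in\Sigma$, the segment from $x$ to $\Phi(x)$ has length at most $h$, and $|\hat y(x)-y(x)|$ is bounded by the integral of $|\nabla y|$ over it. These segments fill $L$. By Hölder's and Young's inequalities,
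$$\Big|\int_\Sigma u\cdot(\hat y-y)\,ds\Big|\le C\|u\|_{L^{p'}}h^{1/p'}\Big(\int_L|\nabla y|^p\,dx\Big)^{1/p}\le\frac12\int_LW(\nabla y)\,dx+CMh.\tag{3.2}$$
Now $I(y,u)\le I(\hat y,u)$ yields $\int_LW(\nabla y)\,dx\le CMh$, and hence
$$\int_0^h\int_{|z|<3d}W(\nabla y)(\Lambda(z,t))\,dz\,dt\le CMh.\tag{3.3}$$
By (2.2), this remains true for all $h\le3d$, and the first statement follows.

Next, let $Y=y\circ\Lambda$. The averages $Y_h=h^{-1}\int_0^hY(\cdot,t)\,dt$ converge in $L^p$ to the trace $Y(\cdot,0)$. Jensen's inequality and (3.3) give $\int_{|z|<3d}|\nabla_zY_h|^p\,dz\le CM$. Weak compactness proves the second statement.

Finally, let $p>2$. The trace is continuous by Morrey's embedding in two dimensions. For $|\bar z|\le d$ and $0<R\le d$, let $B_R^+$ be the upper half-ball centered at $(\bar z,0)$, and let $a$ be the mean of $Y$ over $B_{2R}^+$. By (3.3) and Poincaré's inequality,
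$$\int_{B_{2R}^+}\big(|\nabla Y|^p+R^{-p}|Y-a|^p\big)\le CMR .$$
Hence, there is $R'\in(R,2R)$ such that the curved face $S$ of $B^+_{R'}$ satisfies
$$\int_S\big(|\nabla_\tau Y|^p+R^{-p}|Y-a|^p\big)\le CM .$$
The same bound holds on the flat face, by the second statement and the scaled trace inequality. Morrey's inequality on both faces gives
$$|Y-a|\le CM^{1/p}R^{1-2/p}\qquad\text{on }\partial B_{R'}^+.$$
By Lemma 2.3, this estimate extends to almost all of $B_{R'}^+$. Taking dyadic values of $R$ proves the third statement. $\square$

**Remark 3.2.** Minimality was only used against the competitors $y\circ\Phi$. The theorem therefore also holds without an obstacle, or if the body is confined to an arbitrary closed set. It also remains valid if deformations are required to be injective almost everywhere, so that self-contact is included.

The restriction $p>2$ in the last statement cannot be dropped under Assumption 2.1.

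**Example 3.3.** Let $\Pi=\operatorname{diag}(1,1,0)$ and
$$W(F)=2+|F-Id|^2+|\operatorname{Cof}(F-\Pi)|^2+\det(F-\Pi)^2+\big((\det F)^{-1}-1\big)_+^2 .$$
The minors of $F-\Pi$ are affine in the minors of $F$, so that Assumption 2.1 holds with $p=s=r=2$. This energy is not frame-indifferent.

Let $\Omega=(-1,1)^2\times(1,2)$ be clamped on its bottom face, and define
$$U(x)=\int_{|z|<1/2}\frac{f(z)}{|x-(z,2)|}\,dz,\qquad f(z)=\frac1{|z|\log(1/|z|)},\qquad \phi(x)=U(x)-U(x_1,x_2,2-x_3).$$
Since $f\in L^2$, the harmonic function $\phi$ belongs to $H^1(\Omega)$ and has a normal derivative $\partial_n\phi\in L^2(\Sigma)$. It vanishes on $\Gamma_D$, satisfies $\partial_3\phi\ge0$, and is unbounded near $(0,0,2)$.

For $u=2\,\partial_n\phi\,e_3$, the map $y=id+\phi e_3\in\mathcal A_c$ minimizes the convex functional $\int_\Omega|\nabla y-Id|^2-\int_\Sigma u\cdot y$ under the Dirichlet condition. The last three terms of $W$ are nonnegative and vanish at $\nabla y$. Hence, $y$ is an unbounded minimizer of $I(\cdot,u)$ that satisfies (N).

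### 3.2. Estimates up to the clamped boundary

To reach the junction with $\Gamma_D$, we need a motion of the domain into itself that slides along the clamped part.

**Assumption 3.4.** There are a vector field $X\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ with flow $\Phi_t$ and a number $T>0$ such that:

1. $\Phi_t(\Omega\cup\Sigma)\subset\Omega$ and $\Phi_t(\Gamma_D)\subset\Gamma_D$ for $t>0$.
2. The map $(x,t)\mapsto\Phi_t(x)$ is bi-Lipschitz on $\Sigma\times[0,T]$.
3. $\Sigma$ and $\Gamma_C$ are finite unions of *patches*, that is, of relatively open bi-Lipschitz images of $Q=(0,1)^2$.

A plate with Lipschitz cross-section that is clamped on its lateral boundary satisfies the assumption, if $\Gamma_C$ consists of one or both faces. Here, $X$ contracts the plate towards its midplane. Another example is a convex polyhedron clamped on one face, with $\Gamma_C=\Sigma$, where $X$ contracts towards an interior point of that face.

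For $t\le T$ and a given $y\in\mathcal A$, we write
$$\Omega_t=\Phi_t(\Omega),\qquad L_t=\Omega\setminus\Omega_t,\qquad E(t)=\int_{L_t}W(\nabla y)\,dx .$$
Following the flow backwards shows that $L_t=\{\Phi_\tau(x):x\in\Sigma,\ 0<\tau\le t\}$. Thus, integrals over $L_t$ are comparable to integrals over $\Sigma\times(0,t)$.

The next lemma combines the removal of a layer with lifting.

**Lemma 3.5.** *Let Assumption 3.4 hold. There is $h_1\in(0,\min\{1,T/2\}]$ with the following property. If $y\in\mathcal A$, $0<t\le h\le h_1$ and $y_3\ge-h$ a.e. on $\Phi_t(\Gamma_C)$, then*
$$m(u)\le I(y,u)-\tfrac12E(t)+Ch\,(\mathcal W(y)+M).$$

*Proof.* With $N=1+\|X\|_{L^\infty}$, we set
$$\hat y=\psi_{Nh}\circ\Phi_{-t}\circ y\circ\Phi_t .$$
On $\Gamma_D$, we have $y\circ\Phi_t=\Phi_t$, so that $\hat y=id$. On $\Gamma_C$, the third component of $\Phi_{-t}\circ y\circ\Phi_t$ is at least $-Nh$, so that $\hat y_3\ge0$. Lemma 2.2 gives
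$$\mathcal W(\hat y)\le(1+Ch)(\mathcal W(y)-E(t)).$$
Hence, $\hat y\in\mathcal A_c$. Moreover, $|\hat y-y\circ\Phi_t|\le Ch$, and integration along the flow gives
$$\|y\circ\Phi_t-y\|_{L^p(\Sigma)}\le Ct^{1/p'}E(t)^{1/p}.$$
As in (3.2), the work of the load changes by at most $\frac12E(t)+CMh$. $\square$

**Corollary 3.6.** *Let Assumption 3.4 hold, and let $y$ minimize $I(\cdot,u)$ in $\mathcal A_c$ and satisfy* (N). *Then $E(h)\le CMh$ for $h\le h_1$, and $\|y\|_{W^{1,p}(\Sigma)}^p\le CM$. If $p>2$, then also $\|y\|_{L^\infty(\Omega)}\le CM^{1/p}$.*

*Proof.* The first claim is Lemma 3.5 with $t=h$. The second follows by averaging in each patch, as in the proof of Theorem 3.1. For $p>2$, Morrey's inequality bounds the trace, and Lemma 2.3 bounds $y$. $\square$

Boundedness gives access to the contact force. For continuous deformations, contact forces were obtained as measures by Schuricht [18].

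**Corollary 3.7.** *In the situation of Corollary 3.6, let $p>2$ and $\mathcal K=\overline{y(\Gamma_C)}\cap\{\xi_3=0\}$. There is a finite measure $\lambda\ge0$ on $\mathcal K$ such that*
$$\int_\Omega W'(\nabla y)\nabla y^T:(\nabla\phi)(y)\,dx-\int_\Sigma u\cdot\phi(y)\,ds=\int_{\mathcal K}\phi_3\,d\lambda$$
*for all $\phi\in C_c^1(\mathbb R^3;\mathbb R^3)$ that vanish on $\Gamma_D$.*

*Proof.* By Assumption 2.1(3), Lemma 2.2 and dominated convergence, the left-hand side $\mathcal L(\phi)$ is the derivative of $I(y+\varepsilon\phi(y),u)$ at $\varepsilon=0$. If $\phi_3>0$ on $\mathcal K$, compactness of $\overline{y(\Gamma_C)}$ gives $y+\varepsilon\phi(y)\in\mathcal A_c$ for small $\varepsilon>0$. Hence, $\mathcal L(\phi)\ge0$.

Since $\mathcal K\cap\Gamma_D=\emptyset$, there is a test field $\phi^0$ with $\phi_3^0=1$ on $\mathcal K$. Adding small multiples of $\phi^0$ shows that $\mathcal L(\phi)\ge0$ whenever $\phi_3\ge0$ on $\mathcal K$. Thus, $\mathcal L$ is a positive functional of $\phi_3|_{\mathcal K}$. These restrictions form a dense subspace of $C(\mathcal K)$ that contains the constants, and the Riesz representation theorem applies. $\square$

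## 4. Convergence rates for the penalized energy

In this section, Assumption 3.4 is in force, $\gamma\ge2$, and $y$ is a minimizer of $I_\gamma(\cdot,u)$ in $\mathcal A$. Constants may also depend on $k$ and on an upper bound for $M$, but not on $\gamma$ or $y$. We write $w=(-y_3)_+$ for the penetration, and $w_t$ for the trace of $w\circ\Phi_t$ on $\Sigma$.

If $0<t\le\min\{h,h_1\}$ and $w_t\le h$ a.e. on $\Gamma_C$, then
$$G_\gamma(u)+\gamma P(y)+E(t)\le Ch.\tag{4.1}$$
For $h\le h_1$, this is Lemma 3.5, because $I(y,u)=m_\gamma(u)-\gamma P(y)$. For $h>h_1$, it follows from (2.2).

### 4.1. Growth exponents $p>2$

For $p\le3$, the energy gives no uniform bound on $w$, so that lifting alone is not enough. We instead measure how far the penetration reaches into the body. Let
$$\sigma=\inf\{h\in(0,h_1]:\ w\le h\text{ a.e. in }\Omega_h\},$$
with $\sigma=h_1$ if this set is empty. By (4.1), or by (2.2) in the latter case,
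$$G_\gamma(u)+\gamma P(y)+E(\sigma)\le C\sigma.\tag{4.2}$$

We will show that a penetration of this size cannot pass through a very small part of the boundary. We need an elementary planar inequality.

**Lemma 4.1.** *For $p>2$ and $f\in W^{1,p}(Q)$,*
$$\sup_Q|f|\le\int_Q|f|\,dz+C\,|\{\nabla f\ne0\}|^{\frac12-\frac1p}\,\|\nabla f\|_{L^p(Q)} .$$

*Proof.* By ([8], Lem. 7.16), we have $|f(z)-\int_Qf|\le C\int_Q|z-z'|^{-1}|\nabla f(z')|\,dz'$. Apply Hölder's inequality and use that $\int_B|z-z'|^{-p'}dz'\le C|B|^{1-p'/2}$ for measurable $B\subset\mathbb R^2$. $\square$

The resistance to compression is described by the positive, nonincreasing function
$$j(\Theta)=\min\{1,\ \inf\{\det F:W(F)\le\Theta\}\}.$$

**Proposition 4.2.** *Let $p>2$, $s>p'$ and $\sigma>0$. Set*
$$\kappa=\frac{2p}{p-2},\qquad\theta=1-\frac{p'}s,\qquad A=|\{x\in\Sigma:w(x)>\sigma/4\}| .$$
*Then $\sigma^\kappa\,j(C\sigma^{-\kappa})\le CA^\theta$.*

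*Proof.* First, we estimate how fast the set of large penetration can widen with depth. For $0<\tau\le1$ and $t\le\tau\sigma$, integration along the flow and (4.2) give
$$\|w_t-w_0\|_{L^p(\Sigma)}^p\le C(\tau\sigma)^{p-1}E(\sigma)\le C\tau^{p-1}\sigma^p .$$
By Chebyshev's inequality,
$$|\{w_t>\sigma/2\}|\le A+C_1\tau^{p-1}\qquad\text{for }t\le\tau\sigma.\tag{4.3}$$
Choose $A_1>0$ such that every subset of $\Sigma$ of area at most $A_1$ occupies at most half of $Q$ in the coordinates of each patch. Fix $\tau_0\in(0,1]$ with $C_1\tau_0^{p-1}\le A_1/2$. Since the left-hand side of the claim is at most $1$, we may assume
$$A<\min\{A_1/2,\ (\tau_0/2)^{p-1}\}.$$

Next, we bound the deformed volume of the penetrating material from below. Define
$$v=\min\{(w-\sigma/2)_+,\ \sigma/2\},\qquad B=\{x\in\Omega:\sigma/2<w(x)<\sigma\},$$
so that $\nabla v=-\mathbf 1_B\nabla y_3$. Let $t\in(\tau_0\sigma/2,\tau_0\sigma)$. For every $h\in(t,\sigma)$, the definition of $\sigma$ gives $\operatorname{ess\,sup}_{\Omega_h}w>h$. Hence, $\operatorname{ess\,sup}_{\Omega_t}w\ge\sigma$. Since $w=0$ on $\Phi_t(\Gamma_D)$, Lemma 2.3 on $\Omega_t$ shows that $\operatorname{ess\,sup}_\Sigma w_t\ge\sigma$.

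Thus, $v\circ\Phi_t$ has supremum $\sigma/2$ on some patch, while its mean there is at most $\sigma/4$ by (4.3). For a.e. such $t$, Lemma 4.1 yields
$$\sigma\le C\beta(t)^{1/\kappa}e(t)^{1/p},\qquad \beta(t)=|\{x\in\Sigma:\Phi_t(x)\in B\}|,\qquad e(t)=\int_\Sigma|\nabla y|^p\circ\Phi_t\,ds .$$
By (4.2), $\int_0^\sigma e\,dt\le C\sigma$. Therefore, on at least half of the interval $(\tau_0\sigma/2,\tau_0\sigma)$, we have $e(t)\le C$ and hence $\beta(t)\ge c\sigma^\kappa$. It follows that
$$B'=B\cap(L_{\tau_0\sigma}\setminus L_{\tau_0\sigma/2})\qquad\text{satisfies}\qquad|B'|\ge c\sigma^{1+\kappa}.$$
The energy stored in $B'$ is at most $C\sigma$. Thus, $W(\nabla y)\le C\sigma^{-\kappa}$ on at least half of $B'$, and
$$\int_{B'}\det\nabla y\,dx\ge c\,\sigma^{1+\kappa}j(C\sigma^{-\kappa}).\tag{4.4}$$

Finally, we bound the same volume by a flux through a thinner layer. Let $\tau\le\tau_0/2$ satisfy $\tau^{p-1}>A$. Define $\chi(\Phi_t(x))=t/(\tau\sigma)$ for $x\in\Sigma$ and $t\le\tau\sigma$, and $\chi=1$ on $\Omega_{\tau\sigma}$. Then $\chi$ is Lipschitz with $|\nabla\chi|\le C/(\tau\sigma)$, and $\chi=1$ on $B'$. As $\chi=0$ on $\Sigma$ and $v=0$ on $\Gamma_D$, we may insert $\chi v$ into (2.3). This gives
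$$\int_{B'}\det\nabla y\,dx\le\int_B\chi\det\nabla y\,dx=\int_\Omega v\,\nabla\chi\cdot\omega\,dx\le\frac C\tau\int_{L_{\tau\sigma}\cap\{w>\sigma/2\}}|\operatorname{Cof}\nabla y|\,dx .$$
By (4.3), the last domain of integration has volume at most $C\tau^p\sigma$. Hölder's inequality and (4.2) imply
$$\int_{B'}\det\nabla y\,dx\le\frac C\tau(\tau^p\sigma)^{1-1/s}\sigma^{1/s}=C\sigma\,\tau^{(p-1)\theta}.$$
We let $\tau^{p-1}\downarrow A$ and compare with (4.4). $\square$

The penalty makes $A$ small, and this yields the rates.

**Theorem 4.3.** *Let Assumption 3.4 hold, let $p>2$ and $s>p'$, and let a minimizer $y$ of $I_\gamma(\cdot,u)$ satisfy* (N).

1. *If $W(F)\ge b(\det F)^{-q}$ for some $q>0$, then*
$$G_\gamma(u)+\gamma P(y)\le C\gamma^{-1/(k-1+\mu)},\qquad\mu=\frac{2p}{p-2}\cdot\frac{q+1}q\cdot\frac s{s-p'} .$$
2. *If $W(F)\ge-b\log\det F$, then*
$$G_\gamma(u)+\gamma P(y)\le C(\log\gamma)^{-(p-2)/(2p)}.$$

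*In both cases, $\sigma$ obeys the same bound, and for large $\gamma$ we have $y_3\ge-\sigma$ a.e. outside the layer $L_\sigma$.*

*Proof.* By (4.2), it suffices to bound $\sigma$, and we may assume $\sigma>0$. Condition (N) and (4.2) give $\gamma\sigma^kA\le C\gamma P(y)\le C\sigma$. Thus, Proposition 4.2 yields
$$\sigma^{\kappa+(k-1)\theta}\,j(C\sigma^{-\kappa})\le C\gamma^{-\theta}.$$
In the first case, $j(C\sigma^{-\kappa})\ge c\sigma^{\kappa/q}$, and hence $\sigma^{k-1+\mu}\le C\gamma^{-1}$. In the second case, $j(\Theta)\ge e^{-\Theta/b}$, and taking logarithms gives $\log\gamma\le C\sigma^{-\kappa}$. The last claim follows from the definition of $\sigma$ as soon as $\sigma<h_1$. $\square$

In contrast to (1.1), the exponent in the first case does not degenerate at $p=3$.

### 4.2. Growth exponents $p>3$

In the range treated in [17], the term $E(t)$ in (4.1) improves the exponent. Neither (N) nor a quantitative barrier is needed.

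**Theorem 4.4.** *Let Assumption 3.4 hold and let $p>3$. Then every minimizer $y$ of $I_\gamma(\cdot,u)$ satisfies*
$$G_\gamma(u)+\gamma P(y)+\|(-y_3)_+\|_{L^\infty(\Gamma_C)}\le C\gamma^{-1/(k-1+\mu)},\qquad\mu=\frac{2(p-1)}{p-3}.$$

*Proof.* Let $\delta=\sup_{\Gamma_C}w$, which is bounded by (2.2). If $\delta=0$, then $y\in\mathcal A_c$ and there is nothing to prove. Otherwise, set $R=\varepsilon\delta^{(p-1)/(p-3)}$, where the constant $\varepsilon\le1$ is so small that $R\le\min\{\delta,h_1\}$.

Consider cubes $Q'\times(0,R)$ in patch and flow coordinates, where $Q'\subset Q$ is a square of side $R$. By Morrey's inequality, the oscillation of $w$ on such a cube is at most
$$\eta=CR^{1-3/p}E(R)^{1/p}.$$
Thus, (4.1) applies with $t=R$ and $h=\delta+\eta$. Young's inequality absorbs the factor $E(R)^{1/p}$ and gives
$$G_\gamma(u)+\gamma P(y)+E(R)\le C\delta+CR^{(p-3)/(p-1)}\le C\delta,$$
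with $C$ independent of $\varepsilon$. Consequently, $\eta\le C\varepsilon^{1-3/p}\delta\le\delta/2$ for a suitable fixed $\varepsilon$. Then $w\ge\delta/2$ on a square of side $R$ in some patch of $\Gamma_C$. Hence, $\gamma\delta^kR^2\le C\delta$, that is, $\delta^{k-1+\mu}\le C\gamma^{-1}$. $\square$

### 4.3. The Mooney–Rivlin material

Lemma 4.1 fails for $p=2$. For the material (2.1), we use instead that penetrating material can be flattened at a logarithmic cost.

**Theorem 4.5.** *Let Assumption 3.4 hold and let $W$ be given by* (2.1). *There is $\gamma_0$, depending on the same data as $C$, such that for $\gamma\ge\gamma_0$,*
$$G_\gamma(u)\le C\,\frac{\log\log\log\gamma}{\log\log\gamma},$$
*provided that a minimizer $y$ of $I_\gamma(\cdot,u)$ satisfies* (N).

*Proof.* Let $\varepsilon=\gamma^{-1/k}$ and $\delta=1/\log\log\gamma$. By (2.2) and (N), we have $\|w_0\|_{L^2(\Sigma)}\le C\varepsilon$. Hardy's inequality for $w_t-w_0$ gives
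$$\int_{\varepsilon^2}^\varepsilon\int_\Sigma\frac{w_t^2}{t^2}\,ds\,dt\le2\varepsilon^{-2}\|w_0\|_{L^2(\Sigma)}^2+C\|\nabla w\|_{L^2(\Omega)}^2\le C .$$
Let $\chi=0$ on $L_{\varepsilon^2}$ and $\chi=1$ on $\Omega_\varepsilon$, and in between let $\chi(\Phi_t(x))=\log(t/\varepsilon^2)/\log(1/\varepsilon)$. Inserting $\chi w$ into (2.3), and using that $\omega$ and $\det\nabla y$ are bounded in $L^2$, we obtain
$$\int_{\{w>0\}}\det\nabla y\,dx\le\int_\Omega w\,\nabla\chi\cdot\omega\,dx+\int_{L_\varepsilon}\det\nabla y\,dx\le\frac C{\log(1/\varepsilon)}+C\varepsilon^{1/2}\le\frac C{\log\gamma}.$$
The part of $\{w>0\}$ where $\det\nabla y\ge(\log\gamma)^{-1/2}$ thus has volume at most $C(\log\gamma)^{-1/2}$. On the remaining part, $W(\nabla y)\ge c/\delta$. Hence, $|\{w>0\}|\le C\delta$.

Now let $H(\xi)=\xi$ for $\xi\ge0$ and $H(\xi)=\delta\xi/(1-\xi)$ for $\xi<0$, and set $\tilde y=(y_1,y_2,H(y_3))$. Then $\tilde y_3\ge-\delta$ and $|\tilde y-y|\le w$. On $\{w>0\}$, the third row of the gradient is multiplied by $\delta(1+w)^{-2}\le1$. Only the logarithmic term in (2.1) can increase. With $\log(1+w)\le\log(1+1/\delta)+\delta w$, we find
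$$\mathcal W(\tilde y)-\mathcal W(y)\le a_4\int_{\{w>0\}}\Big(\log\frac1\delta+2\log(1+w)\Big)dx\le C\delta\log\frac1\delta .$$
The work of the load changes by at most $C\varepsilon$. Finally, $\psi_\delta\circ\tilde y\in\mathcal A_c$, and this lifting costs at most $C\delta$ by Lemma 2.2. Altogether,
$$m(u)\le I(y,u)+C\delta\log(1/\delta)\le m_\gamma(u)+C\delta\log(1/\delta).\qquad\square$$

### 4.4. A lower bound

The computations in [17] show the rate $\gamma^{-1/2}$ for $k=3$. When the obstacle carries a force, the energy cannot converge faster than this.

**Proposition 4.6.** *In the situation of Corollary 3.7, assume $\lambda\neq0$. Then $\liminf_{\gamma\to\infty}\gamma^{1/(k-1)}G_\gamma(u)>0$.*

*Proof.* Let $\bar y$ be the minimizer and $\phi^0$ the test field from the proof of Corollary 3.7. Then
$$I_\gamma(\bar y-\varepsilon\phi^0(\bar y),u)\le m(u)-\varepsilon\lambda(\mathcal K)+o(\varepsilon)+C\gamma\varepsilon^k .$$
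Choose $\varepsilon$ as a small multiple of $\gamma^{-1/(k-1)}$. $\square$

## 5. Consequences for optimal control

We return to the tracking functional and the modified energy of [17],
$$J(y,u)=\tfrac12\|y-y_{\mathrm d}\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|_{L^2(\Gamma_N)}^2,\qquad\mathcal E_\gamma(y,u)=I_\gamma(y,u)+\tfrac{\varphi(\gamma)}2\|y-y_{\mathrm d}\|_{L^2(\Omega)}^2,$$
with a weight $\varphi>0$. Since $p\ge2$, controls in $L^2(\Gamma_N)$ are admissible loads. Let $(y_*,u_*)$ minimize $J$ among all pairs for which $y$ minimizes $I(\cdot,u)$ in $\mathcal A_c$. Let $J_\gamma$ be the infimum of $J$ over all pairs for which $y$ minimizes $\mathcal E_\gamma(\cdot,u)$ in $\mathcal A$.

**Corollary 5.1.** *Let the hypotheses of Theorem 4.3, 4.4 or 4.5 hold for $u_*$ and all large $\gamma$, and let $\varpi(\gamma)$ be the corresponding rate. Then, for large $\gamma$,*
$$J_\gamma\le J(y_*,u_*)+C\,\frac{\varpi(\gamma)}{\varphi(\gamma)} .$$
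*Every weight with $\varpi/\varphi\to0$ satisfies $G_\gamma(u_*)/\varphi(\gamma)\to0$, which is* ([17], Assumption 5.7).

*Proof.* We use the comparison from the proof of ([17], Thm. 5.8). If $\tilde y$ minimizes $\mathcal E_\gamma(\cdot,u_*)$, then $\mathcal E_\gamma(\tilde y,u_*)\le\mathcal E_\gamma(y_*,u_*)$ implies
$$\varphi(\gamma)\big(J(\tilde y,u_*)-J(y_*,u_*)\big)\le G_\gamma(u_*).$$
Both claims follow from $G_\gamma(u_*)\le C\varpi(\gamma)$. $\square$

For $\Gamma_C=\Sigma$, an admissible weight can thus be chosen in advance, without knowledge of the optimal control. If in addition $p>2$, Corollary 3.6 shows that the traces of all states belonging to a bounded set of controls are relatively compact for uniform convergence on $\Sigma$. Point values on the boundary may then be included in the objective.

## 6. Conclusion and outlook

Under Assumption 2.1 and condition (N), minimality places the trace on the unclamped boundary locally in $W^{1,p}$. Continuity at that boundary is therefore governed by the dimension of the surface, and it holds for all $p>2$. Under Assumption 3.4, the same variation gives penalty rates in a range where the Sobolev embedding provides none.

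Our upper bounds do not reach the lower bound $\gamma^{-1/(k-1)}$, and we do not claim that they are sharp. In particular, Theorem 4.5 is too slow to justify the weight $\gamma^{-1/4}$ used in the experiments of [17]. An algebraic rate for the Mooney–Rivlin material remains open. Our argument also says nothing about continuity in the interior for $p\le3$.
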